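\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem*{thmA}{Theorem 1}
\newtheorem*{thmB}{Theorem 2}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\polylog}{polylog}

\title{The Sample Complexity of Weak-to-Strong Feature Elicitation:\\
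Nearly Linear Rates under Much Weaker Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weak-to-strong (W2S) training, a pre-trained network learns a task from the labels of a less capable model.
Awano and Suzuki analyzed this process for a target feature hidden in a pre-trained subspace of dimension $s$.
Their guarantee for online SGD uses $\tilde O(s^{3/2}+s/\eps+\eps^{-2})$ samples to reach alignment error $\eps$.
It requires the supervision error $\cE$, which combines teacher error and off-task inputs, to be below both $s^{-1/2}$ and $\eps$.
We prove that the same algorithm needs only $\tilde O(s/\eps)$ samples, tolerates inverse polylogarithmic $\cE$, and reaches error $\tilde O(\cE^2)$.
In particular, SGD succeeds from a random start even when the bias of the gradient is polynomially larger than the initial signal.
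We then add a refinement stage, which knows neither the link function nor the subspace, and reduce the cost to $\tilde O(s)$ for every $\eps\ge\cE$.
Lower bounds show that, up to logarithms, $s$ samples and a quadratic dependence on the teacher error are optimal for all learners, and that $s/\eps$ is optimal for the original algorithm with step sizes at most $1/s$.
Off-target features remain preserved.
\end{abstract}

\section{Introduction}

\citet{burns2023} observed that a large pre-trained model can outperform the small model whose labels it was fine-tuned on.
They proposed that weak supervision draws out knowledge which the large model already holds.
To test this explanation in theory, one needs a model in which training changes the student's features.

\citet{awano2026} gave such a model.
The reward is a sum of single-index tasks in $\R^d$.
The student is a two-layer network whose target neurons start near an $s$-dimensional subspace containing the target direction $\theta$.
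It generates inputs that mostly lie in this subspace and runs online SGD on transformed weak labels.
Their main theorem gives alignment error $\eps$ after $\tilde O(s^{3/2}+s/\eps+\eps^{-2})$ steps, provided that $\cE\lesssim s^{-1/2}$ and $\eps\gtrsim\cE$.
Here $\cE$ bounds both the error of the weak model and the fraction of off-task inputs.

This theorem leaves three questions.
First, the information-theoretic limit is of order $s$, and \citet{awano2026} attribute the extra factor $s^{1/2}$ to off-task inputs. Is that factor necessary?
Second, must a \emph{weak} teacher be accurate to within $s^{-1/2}$?
This is the initial alignment of a random neuron, so a larger bias can overwhelm the signal at the start of training.
Third, can the student's alignment error fall below $\cE$?
We answer all three (Table~\ref{tab:compare}).

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
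 & Largest $\cE$ & Smallest $\eps$ & Samples\\
\midrule
\citet[Theorem 1]{awano2026} & $s^{-1/2}$ & $\cE$ & $s^{3/2}+s/\eps+\eps^{-2}$\\
Theorem~\ref{thm:sgd} (same algorithm) & $1/\polylog d$ & $\cE^2$ & $s/\eps$\\
Theorem~\ref{thm:refine} (with refinement) & $1/\polylog d$ & $\cE^2$ & $s+\nu s/\eps$\\
\bottomrule
\end{tabular}
\caption{Guarantees up to $\polylog d$ factors. The off-task fraction $\nu$ is at most $\cE$, so the last entry is of order $s$ throughout the range of the first row. Remark~\ref{rem:mean} discusses a condition on the mean of the labels.}
\label{tab:compare}
\end{table}

\paragraph{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Feature elicitation under large bias.}
After $T$ steps with a constant learning rate, the algorithm of \citet{awano2026} has error $\tilde O(s/T+\cE^2)$ whenever $\cE\le1/\polylog d$ (Theorem~\ref{thm:sgd}).
The proof compares two runs on the same data, so that the bias nearly cancels.
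\item \textbf{Nearly linear sample complexity.}
Subtracting a fitted baseline from the label and clipping the residual gives every accuracy $\eps\ge\cE$ from $\tilde O(s)$ samples (Theorem~\ref{thm:refine}).
Both algorithms preserve off-target features (Proposition~\ref{prop:preserve}).
\item \textbf{Matching lower bounds.}
Every learner needs $\Omega(s)$ samples, and a teacher with error $\delta$ can force error $\Omega(\delta^2)$.
Without refinement, SGD with step sizes at most $1/s$ needs $\tilde\Omega(s/\eps)$ samples, even with a perfect teacher and no off-task inputs (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Related work}
\emph{Weak-to-strong generalization.}
Much of the theory keeps the student's features fixed \citep{charikar2024,medvedev2025}.
For random features, \citet{medvedev2025} and \citet{oliveira2026} study a quadratic relation between student and teacher risks.
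Our quadratic relation is of a different kind, since it compares a squared angle with an $L^1$ error.
Feature learning was considered by \citet{moniri2025} and \citet{oh2025}.
The closest work is \citet{awano2026}, from which we take the model, the first algorithm and the sign conditions.
\citet{yao2026} analyze spherical SGD under weak supervision and obtain an error floor quadratic in the gradient bias.
They start inside a basin around the target, whereas our neurons start almost orthogonal to it.

\emph{Single-index models.}
Nearly linear rates for online SGD with unbiased gradients are known when the effective information exponent is two \citep{tan2019,benarous2021,lee2024}, and the term $s/\eps$ is familiar from \citet{damian2023}.
\citet{chen2020} learn an unknown polynomial link from noiseless Gaussian data at a cost logarithmic in the accuracy, by updating the link and the direction together.
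Our refinement follows that idea in the presence of teacher error, off-task inputs and a singular, unknown covariance.
\citet{wang2024} and \citet{das2026} handle adversarial corruption for a known link.
They tolerate a constant level of corruption, which is more than we do, but they use a spectral initialization to bypass the region where the signal is small.

\emph{Techniques.}
Coupling two trajectories to show that few initial points stay near a saddle is due to \citet{jin2017,jin2021}.
We apply this idea to the whole equator of the sphere, without injected noise and with step size $\tilde\Theta(1/s)$.
The baseline is a control variate, fitted by a median of interpolants in the manner of \citet{theil1950}.
Shrinking clipping levels appear in \citet{gorbunov2020}.

\section{Problem setting}\label{sec:setting}

\paragraph{Notations.}
Asymptotics are as $d\to\infty$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide $\polylog d$ factors.
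\emph{With high probability} (w.h.p.) means with probability $1-d^{-\omega(1)}$, so union bounds over polynomially many events are free.
We write $P_w^\perp=I-ww^\top$ and $G\sim\cN(0,1)$.
The $i$-th Hermite coefficient of $f$ is $\E[f(G)\He_i(G)]/\sqrt{i!}$.
Throughout, $L=\lceil(\log d)^{C}\rceil$, where $C$ is any constant that is sufficiently large in terms of the degree $q$ and the polylogarithmic bound on the activations below.

\subsection{Additive reward model}

\begin{asm}[Reward and task subspace]\label{asm:reward}
The reward is $\sum_{k=1}^K\pi_k\sigma_k^*(\theta_k^\top x)$, with unit vectors $\theta_k$ and weights $\pi_k\ge0$.
The target task $\kappa$ has $\pi_\kappa>0$, and its link $\sigma^*=\sigma_\kappa^*$ is a fixed even polynomial of degree at most $q$.
Its direction $\theta=\theta_\kappa$ lies in a subspace $V$ of dimension $3\le s\le d$.
\end{asm}

Let $\Sigma$ be the orthogonal projection onto $V$, let $\Sigma^\perp=I-\Sigma$, and let $\mu_\kappa=\cN(0,\Sigma)$.
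Since $\theta$ and $-\theta$ define the same reward, we measure a unit vector $w$ by
\[
\err(w)=1-(\theta^\top w)^2\ \ge\ 1-|\theta^\top w|.
\]

\subsection{Weak model}

We measure the output of the weak model in units of $\pi_\kappa$.

\begin{asm}[Weak model]\label{asm:weak}
The weak model is a fixed measurable function $r^w\colon\R^d\to\R$ with
$\E_{\mu_\kappa}|r^w(x)-\sigma^*(\theta^\top x)|\le\delta$, where the upper bound $\delta$ is at least $d^{-O(1)}$.
\end{asm}

Nothing is assumed about its architecture or its values outside $V$.
\citet{awano2026} assume a two-layer network with $L^1$ error $\eps_w$ under $\cN(0,I_d)$ whose neurons all have alignment at least $1-\tilde\eps_w$.
This implies Assumption~\ref{asm:weak} with $\delta=\eps_w+\tilde O(\tilde\eps_w)$ (Lemma~\ref{lem:restrict}).

\subsection{Strong model}

The strong model has $d^{O(1)}$ neurons, grouped by task:
\[
r(x)=\sum_{k=1}^K\frac{\pi_k}{N_k}\sum_{n=1}^{N_k}\sigma_{k,n}(w_{k,n}^\top x),\qquad \|w_{k,n}\|=1.
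\]
The frozen bias and second-layer coefficient are absorbed into $\sigma_{k,n}$, a fixed polynomial of degree at most $q$ with coefficients $\tilde O(1)$.
Relative to the target group, group $k$ has effective learning rate $\chi_k=N_\kappa\pi_k/(N_k\pi_\kappa)$.

\begin{asm}[Generative distribution]\label{asm:dist}
Inputs are i.i.d.\ from $\mu=(1-\nu)\mu_\kappa+\nu\mu'$.
Under $\mu'$, the variables $\|x\|/\sqrt s$ and $e^\top x$, for all unit $e$, have sub-Gaussian norm $O(1)$.
\end{asm}

This includes every mixture of uniformly sub-Gaussian laws on $s$-dimensional subspaces, which is the case treated by \citet{awano2026}.
The \emph{supervision error} is $\cE=\delta\vee\nu$.

\begin{asm}[Initialization]\label{asm:init}
The initial weights are independent of the inputs.
Each target neuron has $\|\Sigma^\perp w^0\|^2\le L^{-10}$.
Given $\Sigma^\perp w^0$, the direction of $\Sigma w^0$ is uniform in $V$.
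\end{asm}

\section{W2S learning}

\begin{algorithm}[t]
\caption{W2S online SGD \citep{awano2026}}\label{alg:sgd}
\DontPrintSemicolon
\KwIn{Weak model $r^w$; initial weights; learning rate $\eta$; number of steps $T$.}
\For{$t=0,\dots,T-1$}{
Draw $x^t\sim\mu$ and set $y^t=\cT(r^w(x^t))$.\;
\For{each neuron $w=w_{k,n}$}{
$w\gets w+\chi_k\eta\,y^t\sigma_{k,n}'(w^\top x^t)P_w^\perp x^t$, then $w\gets w/\|w\|$.\;}}
\end{algorithm}

Algorithm~\ref{alg:sgd} is spherical SGD on the correlation loss.
We allow any $1$-Lipschitz label transformation $\cT\colon\R\to[-1,1]$.
The choice analyzed by \citet{awano2026} is $\cT(r)=\bar r\exp(\bar r)$, where $\bar r=\clip(r/\rho,\pm1/\log d)$ and the temperature $\rho$ is a large power of $\log d$.
Let $\bar\alpha_i$ be the Hermite coefficients of the even function $\phi=\cT\circ\sigma^*$.

\begin{dfn}[Admissible neuron]\label{dfn:adm}
Let a target neuron have an activation with Hermite coefficients $\beta_i$, and put
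$c_i=\bar\alpha_i\bigl(i\beta_i+\sqrt{(i+1)(i+2)}\,\beta_{i+2}\bigr)$.
The neuron is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $2\bar\alpha_2\beta_2\ge1/L$ and $c_2\ge1/L$, while $\bar\alpha_i\beta_i\ge0$ and $c_i\ge0$ for $2<i\le q$;
\item $c_0\ge-L^{-4}$.
\end{enumerate}
\end{dfn}

Condition (A1) collects the sign conditions used in the proof of \citet{awano2026}.
A constant fraction of their randomly drawn activations satisfy it.

\begin{rem}[The mean of the labels]\label{rem:mean}
The gradient decomposition of \citet{awano2026} sums over $i\ge1$.
It thus treats $\bar\alpha_0$ as zero, in which case (A2) holds.
We keep this term because it acts on $\Sigma^\perp w$.
For their transformation and their links, which have unit variance and no Hermite components below degree three, Taylor expansion gives
\[
\bar\alpha_0=\rho^{-2}(1+o(1)),\qquad
\sqrt2\,\bar\alpha_2=\rho^{-2}\bigl(\E[\sigma^*(G)^2G^2]-1+o(1)\bigr).
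\]
So (A1) implies (A2) whenever $\E[\sigma^*(G)^2G^2]>1$.
This covers every Hermite link $\He_i/\sqrt{i!}$, for which the expectation is $2i+1$.
For an arbitrary link, (A2) is enforced by subtracting the average of $\tilde O(1)$ preliminary labels (Lemma~\ref{lem:center}).
Without such a condition, even the population gradient flow can fail (Remark~\ref{rem:fail}).
\end{rem}

\subsection{Main results}

\begin{thm}[W2S feature alignment; informal]\label{thm:sgd}
Let Assumptions~\ref{asm:reward}--\ref{asm:init} hold with $\cE\le1/\polylog d$, and let $\eps=\tilde\Omega(\cE^2)$ lie in $(0,1)$.
Algorithm~\ref{alg:sgd} with a constant learning rate and
\[
T=\tilde O(s/\eps)
\]
steps gives $\err(w^T)\le\eps$ for all admissible neurons, with high probability.
\end{thm}

When $\cE\le s^{-1/2}/\polylog d$, neurons with $\theta^\top w^0\ge s^{-1/2}$ also keep their sign, so that $\theta^\top w^T\ge1-\eps$.
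This recovers the signed conclusion of \citet{awano2026} in their regime.
The failure probability improves as well, from $1/\polylog d$ in their formal statement to $d^{-\omega(1)}$.

\begin{rem}[Surpassing the teacher on the target task]
For the weak models of \citet{awano2026}, the error floor is $\tilde O(\eps_w^2+\tilde\eps_w^2+\nu^2)$.
It lies below the teacher's alignment guarantee $\tilde\eps_w$ once $\eps_w$ and $\nu$ are at most $\tilde\eps_w^{1/2}/\polylog d$.
Misalignment orthogonal to $V$ is not inherited at all.
Indeed, let $r^w(x)=\sigma^*(w^\top x)$ with $w=\theta\cos\omega+e\sin\omega$, a unit vector $e\perp V$ and a constant angle $\omega$.
On $V$ this teacher is exact for the link $t\mapsto\sigma^*(t\cos\omega)$.
The theorem applies to the neurons admissible for that link, with $\delta$ any inverse polynomial.
\end{rem}

At accuracy $\eps=s^{-1/2}$, Theorem~\ref{thm:sgd} still uses $\tilde O(s^{3/2})$ samples, and Section~\ref{sec:lower} shows that the analysis is tight.
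The reason is that the gradient noise does not vanish at $w=\theta$.
Algorithm~\ref{alg:refine} removes most of this noise.
Each neuron predicts the label from its own pre-activation and is updated with the clipped residual.

\begin{algorithm}[t]
\caption{W2S learning with residual refinement}\label{alg:refine}
\DontPrintSemicolon
\KwIn{The inputs of Algorithm~\ref{alg:sgd}; accuracy $\eps$.}
Run Algorithm~\ref{alg:sgd}. Set $m=\lceil T/L^6\rceil$, $\xi_j=L^{-5}(1-L^{-4})^j$ and $J=\min\{j\ge0:\xi_j^2\le\eps\}$.\;
\For{$j=0,\dots,J-1$}{
Draw from $\mu$ a total of $L$ groups of $q+1$ inputs, and a batch $x_1,\dots,x_m$.\;
\For{each neuron $w=w_{k,n}$}{
For each group, interpolate the points $(w^\top x,r^w(x))$ by a polynomial of degree at most $q$ (use $0$ if two nodes coincide).\;
Let $\hat Q$ be the coefficientwise median of these $L$ polynomials.\;
$\hat g_j\gets\frac1m\sum_{i=1}^m\clip\bigl(\cT(r^w(x_i))-\cT(\hat Q(w^\top x_i)),\pm L\xi_j\bigr)\,\sigma_{k,n}'(w^\top x_i)\,x_i$.\;
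$w\gets w+\chi_kL^{-2}P_w^\perp\hat g_j$, then $w\gets w/\|w\|$.\;}}
\KwOut{The final weights $\hat w_{k,n}$.}
\end{algorithm}

\begin{thm}[Nearly linear sample complexity; informal]\label{thm:refine}
Under the conditions of Theorem~\ref{thm:sgd}, Algorithm~\ref{alg:refine} with
\[
\tilde O(s+\nu s/\eps)
\]
samples gives $\err(\hat w)\le2\eps$ for a $1-o(1)$ fraction of the admissible neurons, with probability $1-o(1)$.
In particular, $\tilde O(s)$ samples suffice for every $\eps\ge\cE$.
\end{thm}

Theorem~\ref{thm:refine} closes the gap between $s^{3/2}$ and $s$ throughout the range considered by \citet{awano2026}.
In that range the cost is $o(d)$ for every $s=d^\alpha$ with $\alpha<1$, whereas their bound needs $\alpha<2/3$.
The larger learning rate does not destroy the other tasks.

\begin{prop}[Preservation of pre-trained features]\label{prop:preserve}
In the setting of the formal version of Theorem~\ref{thm:sgd}, let $k\ne\kappa$ and $\chi_k\le L^{-5}$.
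With high probability, every neuron of group $k$ satisfies
\[
|\theta_k^\top(w^T-w^0)|=\tilde O\Bigl(\chi_k\bigl(\|\Sigma w^0\|^2+\|\Sigma\theta_k\|^2+\cE+T^{-1/2}\bigr)+\chi_k^2\,s/T\Bigr).
\]
In the setting of Theorem~\ref{thm:refine}, the refinement moves it by at most a further $2\chi_k/L$ in norm, with high probability.
\end{prop}

The first bound has the form of Proposition~2 of \citet{awano2026}, apart from the term $\|\Sigma\theta_k\|^2$.
That term equals $\|\Sigma w^0\|^2$ for a neuron that has learned $\theta_k$.

\subsection{Proof sketch of Theorem~\ref{thm:sgd}}

Write $z=\theta^\top w$ and $D=\|\Sigma^\perp w\|^2$.
The mean gradient is the sum of an ideal field $f_0$ and a bias $R$ of size $\tilde O(\cE)$.

\paragraph{Deviation from the subspace.}
\citet{awano2026} treat $D$ as an additive error in the drift of $z$, so they must keep $D\lesssim z\approx s^{-1/2}$.
We compute $f_0$ exactly and find that $\theta^\top f_0$ is a multiple of $z$ for every $D$ (Lemma~\ref{lem:field}).
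It is then enough to keep $D\le1/\polylog d$, which permits $\eta=\tilde\Theta(1/s)$.

\paragraph{Leaving the equator.}
The drift of $z$ is about $a_0z+\theta^\top R$ with $a_0\ge1/L$.
If $\cE\gg s^{-1/2}$, its sign at initialization is unknown.
However, $R$ is also $\tilde O(\cE)$-Lipschitz in $w$, even for a discontinuous teacher, because $w$ enters only through the polynomial activation.
We run SGD on the same data from two random points of one meridian.
Their difference stays nearly parallel to $\theta$ and grows at rate $a_0$, so they cannot both remain near the equator.
Given the data and the meridian, the two runs are independent and identically distributed.
Hence each one escapes with high probability (Lemma~\ref{lem:escape}).

\paragraph{Alignment dynamics.}
Once $|z|\gg\cE$, the signal dominates and $|z|$ grows to $1/2$.
Near $\pm\theta$, the bias changes $X=\err(w)$ at rate $\tilde O(\cE\sqrt X)$, against a restoring drift of order $X/L$.
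Together with the noise, this gives $X=\tilde O(\cE^2+\eta s)$ (Lemmas~\ref{lem:amplify} and~\ref{lem:strong}).

\section{Lower bounds}\label{sec:lower}

\begin{thm}[Limits of feature elicitation]\label{thm:lower}
Let $\nu=0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let the teacher be exact and let $\theta$ be uniform on the unit sphere of $V$.
Any unit vector $\hat w$ computed from $V$, $\sigma^*$ and $T<s$ labeled samples from $\mu$ has $\E\err(\hat w)\ge1-(T+1)/s$.
\item Let $\delta\le1$. For any learner, even one that knows $V$, $\sigma^*$ and the whole function $r^w$, there is an instance of Assumption~\ref{asm:weak} on which $\err(\hat w)=\Omega(\delta^2)$ with probability at least $1/2$.
\item Let the teacher be exact, let $s\ge L^7$, and start an admissible neuron uniformly on the unit sphere of $V$.
For every deterministic schedule $\eta_t\in[0,1/s]$ and every $T$, Algorithm~\ref{alg:sgd} satisfies
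\[
\E\err(w^T)\ge\frac1{2+160L^6T/s}.
\]
\end{enumerate}
\end{thm}

Parts (i) and (ii) are standard dimension and two-point arguments, included to show that the upper bounds are tight.
The step sizes in (iii) include ours and those of \citet{awano2026}.

\emph{Proof idea.}
For (iii), a step of size $\eta$ removes at most $\tilde O(\eta X)$ from the error $X$ and adds noise $\tilde\Omega(\eta^2s)$.
The best choice of $\eta$ therefore gains only $\tilde O(X^2/s)$.

\section{Discussion}

\paragraph{Limitations.}
As in \citet{awano2026}, the link is even and the results concern first-layer alignment.
The powers of $L$ are large and not optimized, so the statements are asymptotic.
For some links, condition (A2) requires centering the labels.
We do not claim that the terms $\nu^2$ and $\nu s/\eps$ are optimal.
With only $\tilde O(s)$ samples, Proposition~\ref{prop:preserve} guarantees an inverse polylogarithmic change in off-target alignment, unless $\chi_k$ is polynomially small.

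\paragraph{Future work.}
It would be interesting to tolerate a constant supervision error from a random start, and to determine the best trade-off between sample size and forgetting.
Training the second layer without losing the other tasks also remains open.

\appendix

\section{Notations}

The update of a neuron does not involve the other neurons.
We therefore fix one neuron, with activation $\sigma$, and take a union bound at the end.
Constants in $O(\cdot)$ do not depend on $d$ or $L$, and $d$ is large enough that $L$ exceeds any such constant.

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$z,u,v,D$ & $w=z\theta+u+v$, where $u\in V\cap\theta^\perp$ and $v\in V^\perp$; $D=\|v\|^2$\\
$g(w,x)$ & $\cT(r^w(x))\,\sigma'(w^\top x)P_w^\perp x$; also $g^t=g(w^t,x^t)$\\
$f,f_0,R$ & $f(w)=\E_\mu g(w,x)$, \ $f_0(w)=\E_{\mu_\kappa}[\phi(\theta^\top x)\sigma'(w^\top x)P_w^\perp x]$, \ $R=f-f_0$\\
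$Z_t$ & $(1+\eta^2\|g^t\|^2)^{1/2}$, so that a target neuron obeys $w^{t+1}=(w^t+\eta g^t)/Z_t$\\
$\cF_t$ & the $\sigma$-field of the initialization and $x^0,\dots,x^{t-1}$\\
$p,\ \|Y\|_p$ & $p=\lceil\log^2d\rceil$ and $\|Y\|_p=(\E\|Y\|^p)^{1/p}$; we take $L\ge6p$\\
\bottomrule
\end{tabular}
\end{center}

\section{Full proof of Theorem~\ref{thm:sgd}: W2S feature learning}\label{app:sgd}

\begin{thmA}[W2S feature alignment; formal]
Let Assumptions~\ref{asm:reward}--\ref{asm:dist} hold. Suppose that $T$ is a multiple of $4$ and that
\begin{equation}\label{eq:params}
\cE\le L^{-10},\qquad L^{22}s\le T\le d^{O(1)},\qquad \eta=L^3/T.
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Under Assumption~\ref{asm:init}, w.h.p.\ every admissible neuron satisfies
\begin{equation}\label{eq:main}
\err(w^t)\le2\bigl(L^{11}s/T+L^5\cE^2\bigr)\qquad\text{for all }3T/4\le t\le T.
\end{equation}
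\item Let $z_*=L^3\cE\vee L^6T^{-1/2}$.
For an admissible neuron started at any fixed $w^0$ with $D^0\le L^{-10}$ and $|z^0|\ge z_*$, w.h.p.\ \eqref{eq:main} holds and $z^t$ never changes sign.
\end{enumerate}
\end{thmA}

Note that $z_*\le L^{-5}$, and that $z_*\le s^{-1/2}$ if $\cE\le L^{-3}s^{-1/2}$.

\begin{proof}
Lemma~\ref{lem:deviation} keeps $D^t\le2L^{-10}$ throughout.
There is a time $t_1\le T/4$ with $|z^{t_1}|\ge z_*$: in case (i) by Lemma~\ref{lem:escape}, and in case (ii) with $t_1=0$.
Lemma~\ref{lem:amplify} gives a time $t_2\le T/2$ with $|z^{t_2}|\ge1/2$, and Lemma~\ref{lem:strong} gives \eqref{eq:main}.
The last two lemmas also show that the sign is constant after $t_1$.
\end{proof}

For the rest of this section we assume \eqref{eq:params}.
Lemmas~\ref{lem:moments}--\ref{lem:path} apply to all neurons, except where admissibility is mentioned.
Lemmas~\ref{lem:deviation}--\ref{lem:strong} concern an admissible neuron with $D^0\le L^{-10}$.

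\subsection{Gradient decomposition}

\begin{lem}\label{lem:moments}
Let $w,w',e$ be unit vectors and let $\Delta=w-w'$. Under each of $\mu_\kappa$, $\mu'$ and $\mu$,
\begin{align}
\|\sigma'(w^\top x)\,e^\top x\|_p&\le L,& \|\sigma'(w^\top x)\,x\|_p&\le L\sqrt s,\label{eq:mom}\\
\|e^\top(g(w,x)-g(w',x))\|_p&\le L\|\Delta\|,& \|g(w,x)-g(w',x)\|_p&\le L\sqrt s\,\|\Delta\|.\label{eq:lip}
\end{align}
In particular $\|e^\top g\|_p\le L$ and $\|g\|_p\le L\sqrt s$. Moreover,
\begin{equation}\label{eq:bias}
\|R(w)\|\le L\cE,\qquad \|R(w)-R(w')\|\le L\cE\|\Delta\|,\qquad \|\Sigma^\perp R(w)\|\le L(\nu+\delta\|v\|).
\end{equation}
\end{lem}

\begin{proof}
We have $g=y\,[\sigma'(w^\top x)x-(w^\top x)\sigma'(w^\top x)w]$ with $y=\cT(r^w(x))\in[-1,1]$.
For a polynomial $Q$, the difference $Q(w^\top x)-Q(w'^\top x)$ is $\Delta^\top x$ times a polynomial in $w^\top x$ and $w'^\top x$.
Divide each quantity in \eqref{eq:mom} and \eqref{eq:lip} by the factors $\sqrt s$ and $\|\Delta\|$ on its right side.
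The result is bounded by a sum of $O(1)$ products of at most $q+1$ variables of sub-Gaussian norm $O(1)$, with coefficients $\tilde O(1)$.
By H\"older's inequality its $L^p$ norm is $\tilde O(p^{(q+1)/2})$.
So \eqref{eq:mom} and \eqref{eq:lip} hold even with $L/10$ in place of $L$, and with any label in $[-1,1]$ in place of $y$.

Put $U=y-\phi(\theta^\top x)$. Then $|U|\le2$ and $\E_{\mu_\kappa}|U|\le\delta$, and
\[
R(w)=\nu\bigl(\E_{\mu'}g(w,x)-f_0(w)\bigr)+(1-\nu)\,\E_{\mu_\kappa}\bigl[U\sigma'(w^\top x)P_w^\perp x\bigr].
\]
Test this identity against a unit vector.
The first term contributes at most $2\nu L/10$, and by Lemma~\ref{lem:holder} the second contributes at most $3\delta L/10$.
The same argument with \eqref{eq:lip} bounds $R(w)-R(w')$.
For the last inequality, note that $\Sigma^\perp P_w^\perp x=-(w^\top x)v$ when $x\in V$.
\end{proof}

\begin{lem}\label{lem:field}
There are polynomials $a,b$ in $(z,D)$ such that
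\begin{equation}\label{eq:euclid}
\E_{\mu_\kappa}[\phi(\theta^\top x)\sigma'(w^\top x)x]=az\theta+b\Sigma w.
\end{equation}
With $c=az^2+b(1-D)$ and $\lambda=a\|u\|^2+(a+b)D$, we have
\begin{equation}\label{eq:field}
f_0(w)=az\theta-bv+(bD-az^2)w,\qquad \theta^\top f_0=\lambda z,\qquad \Sigma^\perp f_0=-cv.
\end{equation}
The functions $a,b,c$ and their first partial derivatives are bounded by $L$ on $[-1,1]\times[0,1]$.
If the neuron is admissible, then $a(0,0)\ge1/L$ and $b(0,0)\ge-L^{-4}$, and for $D\le4L^{-10}$,
\begin{equation}\label{eq:signs}
a\ge\frac1{2L},\qquad c\ge\frac{z^2}L-2L^{-4},\qquad \lambda\ge\frac{1-z^2}{2L}.
\end{equation}
\end{lem}

\begin{proof}
Let $S_i(\tau)=\E\sigma^{(i)}(\sqrt\tau G)$.
This is a polynomial in $\tau$ with $S_i'=S_{i+2}/2$ and $S_i(1)=\sqrt{i!}\,\beta_i$.
For every $w\in\R^d$, Gaussian integration by parts gives
$\E_{\mu_\kappa}[\He_i(\theta^\top x)\sigma(w^\top x)]=(\theta^\top w)^iS_i(\|\Sigma w\|^2)$, which vanishes for $i>q$. Hence
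\[
\E_{\mu_\kappa}[\phi(\theta^\top x)\sigma(w^\top x)]=\sum_{i\le q}\frac{\bar\alpha_i}{\sqrt{i!}}(\theta^\top w)^iS_i(\|\Sigma w\|^2),
\]
where only even $i$ occur. Differentiating in $w$ gives \eqref{eq:euclid} with
\[
a=\sum_{i\ge2}\frac{i\bar\alpha_i}{\sqrt{i!}}z^{i-2}S_i(1-D),\qquad
b=\sum_{i\ge0}\frac{\bar\alpha_i}{\sqrt{i!}}z^iS_{i+2}(1-D).
\]
Their coefficients are $\tilde O(1)$, which gives the bounds by $L$.
Applying $P_w^\perp$ and using $\Sigma w=w-v$ and $1-z^2=\|u\|^2+D$ gives \eqref{eq:field}.

At $D=0$, admissibility gives
\[
a=\sum_i i\bar\alpha_i\beta_iz^{i-2}\ge\frac1L,\qquad
c=\sum_ic_iz^i\ge\frac{z^2}L-L^{-4},\qquad
a+b=(1-z^2)a+c\ge\frac1L-L^{-4}.
\]
Also $b(0,0)=c_0$.
Moving to $D\le4L^{-10}$ changes each of these quantities by $O(L^{-9})$, and \eqref{eq:signs} follows.
\end{proof}

\begin{rem}\label{rem:fail}
Along the flow $\dot w=f_0(w)$, \eqref{eq:field} gives $\frac{d}{dt}\log(|z|/\|v\|)=\lambda+c=a+b$.
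In the setting of Remark~\ref{rem:mean}, suppose that $\E[\sigma^*(G)^2G^2]<1$ and take $\sigma=-\He_2/\sqrt2$.
Then (A1) holds for large enough $L$, but $a+b=-\sqrt2(\bar\alpha_0+\sqrt2\bar\alpha_2)<0$.
So the flow does not converge to $\pm\theta$ from any point with $v\ne0$.
\end{rem}

\subsection{Potentials along the trajectory}

For an orthogonal projection $\Pi$ and $h>0$, let $\Psi_{\Pi,h}(w)=\log(\|\Pi w\|^2+h)$.

\begin{lem}\label{lem:path}
Consider a neuron with step size $\chi\eta$, where $\chi\le1$.
Let $\Psi\in C^2(\R^d)$ satisfy $\|\nabla\Psi\|\le M_1$ and $\|\nabla^2\Psi\|\le M_2$.
W.h.p., for all $t_1\le t_2\le T$,
\[
\Psi(w^{t_2})-\Psi(w^{t_1})=\chi\eta\sum_{t=t_1}^{t_2-1}\nabla\Psi(w^t)^\top f(w^t)
+O\Bigl(\frac{M_1\chi L^5}{\sqrt T}+\frac{(M_1+M_2)\chi^2L^8s}T\Bigr).
\]
For $\Psi=\Psi_{\Pi,h}$ with $\chi^2L^{11}s/T\le h\le2$, the error term is $o(1)$, and
\begin{equation}\label{eq:drift}
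\nabla\Psi(w)^\top f(w)\le\frac{2(\Pi w)^\top f_0(w)}{\|\Pi w\|^2+h}+\frac{L\cE}{\sqrt h}.
\end{equation}
\end{lem}

\begin{proof}
Since $g^t\perp w^t$, normalization moves $w^t+\chi\eta g^t$ by at most $\chi^2\eta^2\|g^t\|^2/2$. Taylor's formula gives
\[
\Psi(w^{t+1})-\Psi(w^t)=\chi\eta\nabla\Psi(w^t)^\top g^t+O\bigl((M_1+M_2)\chi^2\eta^2\|g^t\|^2\bigr).
\]
By Lemmas~\ref{lem:moments} and~\ref{lem:conc}, w.h.p.\ $\|g^t\|\le3L\sqrt s$ for all $t$, and the sum of $\nabla\Psi(w^t)^\top(g^t-f(w^t))$ over any interval is at most $M_1L^2\sqrt T$ in absolute value.
Substituting $\eta=L^3/T$ proves the first claim.
For $\Psi_{\Pi,h}$ we can take $M_1=h^{-1/2}$ and $M_2=2/h$, so the error is $O(L^{-1/2})$.
Finally, \eqref{eq:drift} follows from \eqref{eq:bias}.
\end{proof}

\begin{lem}[Deviation from the subspace]\label{lem:deviation}
W.h.p., $D^t\le2L^{-10}$ for all $t\le T$.
\end{lem}

\begin{proof}
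Use $\Psi_{\Sigma^\perp,h}$ with $h=L^{-10}$.
While $D\le2h$, \eqref{eq:field} and \eqref{eq:signs} bound the right side of \eqref{eq:drift} by $5L^{-4}$.
Up to and including the first time that $D^t>2h$, Lemma~\ref{lem:path} therefore gives
\[
D^t+h\le(D^0+h)\exp\bigl(5L^{-4}\eta T+o(1)\bigr)\le(2+o(1))h.
\]
So there is no such time.
\end{proof}

\subsection{Weak alignment}

\begin{lem}\label{lem:escape}
Under Assumption~\ref{asm:init}, w.h.p.\ $|z^t|>L^{-5}$ for some $t\le T/4$.
\end{lem}

\begin{proof}
\emph{Step 1: two runs.}
Write
\[
w^0=v^0+\sqrt{1-D^0}\,(\theta\sin\omega+e\cos\omega),
\]
where $e$ is a unit vector in $V\cap\theta^\perp$ and $|\omega|\le\pi/2$.
The angle $\omega$ is independent of $(v^0,e)$.
Its density is proportional to $\cos^{s-2}\omega$ and is thus $O(\sqrt s)$.
Replace $\omega$ by an independent copy $\omega'$ to define $w'^0$, and run the algorithm from $w'^0$ on the same inputs.
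Primes refer to this second run, and $\cF_0$ now includes $\omega'$.

Let $\mathsf S$ be the event that $|z^t|\le L^{-5}$ for all $t\le T/4$, and define $\mathsf S'$ likewise.
Given $(v^0,e)$ and the inputs, these events are independent and equally likely.
Jensen's inequality gives $\Prob(\mathsf S)^2\le\Prob(\mathsf S\cap\mathsf S')$.
It suffices to show that the right side is $d^{-\omega(1)}$.

Let $\Delta^t=w^t-w'^t$. Then
\[
\Delta^0=2\sqrt{1-D^0}\,\sin\tfrac{\omega-\omega'}2\,\Bigl(\theta\cos\tfrac{\omega+\omega'}2-e\sin\tfrac{\omega+\omega'}2\Bigr).
\]
By the density bound, $\|\Delta^0\|\ge\exp(-L)$ w.h.p.
On $\mathsf S\cap\mathsf S'$ both angles are $o(1)$, so $|\theta^\top\Delta^0|\ge0.9\|\Delta^0\|$.

\emph{Step 2: the mean field near the equator.}
Let $a_0=a(0,0)$, $b_0=b(0,0)$ and $A=a_0\theta\theta^\top-b_0\Sigma^\perp$.
By Lemma~\ref{lem:field}, $A\theta=a_0\theta$ and $A\preceq a_0I$, and
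\[
f(w)-Aw=(a-a_0)z\theta-(b-b_0)v+(bD-az^2)w+R(w).
\]
Consider unit vectors with $|z|\le L^{-5}$ and $D\le2L^{-10}$.
On this set $a$ and $b$ are $O(L)$-Lipschitz and lie within $O(L^{-4})$ of $a_0$ and $b_0$, while $D$ and $z^2$ are $O(L^{-5})$-Lipschitz.
Together with \eqref{eq:bias}, this shows that any two such vectors satisfy
\begin{equation}\label{eq:linear}
\|f(w)-f(w')-A(w-w')\|=O(L^{-4})\|w-w'\|.
\end{equation}

\emph{Step 3: one step of the difference.}
By Lemmas~\ref{lem:moments} and~\ref{lem:conc}, w.h.p.\ $\|g^t\|,\|g'^t\|\le3L\sqrt s$ and $\|g^t-g'^t\|\le3L\sqrt s\|\Delta^t\|$ for all $t$. We have
\[
\Delta^{t+1}=\frac{\Delta^t+\eta(g^t-g'^t)}{Z_t}+\frac{Z_t'-Z_t}{Z_t}\,w'^{t+1}.
\]
Here $0\le Z_t-1=O(\eta^2L^2s)$ and $|Z_t-Z_t'|\le\frac12\eta^2\|g^t-g'^t\|(\|g^t\|+\|g'^t\|)$.
Since $\eta L\sqrt s=o(1)$, it follows that
\begin{equation}\label{eq:diff}
\|\Delta^{t+1}-\Delta^t-\eta(g^t-g'^t)\|=O(\eta^2L^2s)\|\Delta^t\|,\qquad
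\|\Delta^{t+1}-\Delta^t\|=O(\eta L\sqrt s)\|\Delta^t\|.
\end{equation}
Let $\mathcal C=\{\Delta\ne0:|\theta^\top\Delta|\ge\|\Delta\|/2\}$. If $\Delta^t\in\mathcal C$, define
\[
Y_t=\frac{\theta^\top(g^t-g'^t)}{\theta^\top\Delta^t},\qquad
\tilde Y_t=\frac{(\Delta^t)^\top(g^t-g'^t)}{\|\Delta^t\|^2},
\]
and otherwise set both to zero. For $\Delta^t\in\mathcal C$, Taylor's formula and \eqref{eq:diff} give
\begin{equation}\label{eq:logs}
\log\frac{|\theta^\top\Delta^{t+1}|}{|\theta^\top\Delta^t|}=\eta Y_t+O(\eta^2L^2s),\qquad
\log\frac{\|\Delta^{t+1}\|}{\|\Delta^t\|}=\eta\tilde Y_t+O(\eta^2L^2s).
\end{equation}
The error terms sum to $O(L^8s/T)=o(1)$.
By \eqref{eq:lip}, $Y_t$ and $\tilde Y_t$ have conditional $L^p$ norm at most $2L$.
By Lemma~\ref{lem:conc}, w.h.p.\ all their centered partial sums, multiplied by $\eta$, are $O(L^5/\sqrt T)=o(1)$.

\emph{Step 4: separation.}
Suppose that $\mathsf S\cap\mathsf S'$ occurs together with the high-probability events above and the event of Lemma~\ref{lem:deviation} for both runs.
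If $t\le T/4$ and $\Delta^t\in\mathcal C$, then \eqref{eq:linear} gives
\[
\E[Y_t\mid\cF_t]\ge a_0-O(L^{-4}),\qquad \E[\tilde Y_t\mid\cF_t]\le a_0+O(L^{-4}).
\]
Note that $L^{-4}\eta T=o(1)$.
So if $t\le T/4$ and $\Delta^0,\dots,\Delta^{t-1}\in\mathcal C$, summing \eqref{eq:logs} yields
\[
|\theta^\top\Delta^t|\ge|\theta^\top\Delta^0|\exp(a_0\eta t-o(1)),\qquad
\|\Delta^t\|\le\|\Delta^0\|\exp(a_0\eta t+o(1)),
\]
uniformly in $t$.
Thus $|\theta^\top\Delta^t|\ge(0.9-o(1))\|\Delta^t\|>0$, and $\Delta^t\in\mathcal C$.
By induction the two bounds hold at $t=T/4$.
There $|\theta^\top\Delta^t|\ge0.9\exp(-L+L^2/4-o(1))>2$, which is impossible for a difference of unit vectors.
Hence $\Prob(\mathsf S\cap\mathsf S')=d^{-\omega(1)}$.
\end{proof}

\subsection{Amplification of alignment}

\begin{lem}\label{lem:amplify}
W.h.p.\ the following holds for every $t_1\le T/4$ with $|z^{t_1}|\ge z_*$.
There is $t_2\in[t_1,T/2]$ with $|z^{t_2}|\ge1/2$, and $z^t$ has constant sign on $[t_1,t_2]$.
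\end{lem}

\begin{proof}
Let $Y_t=\theta^\top g^t/z^t$ if $|z^t|\ge z_*/2$, and $Y_t=0$ otherwise.
Its conditional $L^p$ norm is at most $2L/z_*$.
By Lemma~\ref{lem:conc}, w.h.p.\ $\eta|Y_t|\le6\eta L/z_*=o(1)$, and the centered sums of $\eta Y_t$ over all intervals are $O(L^5/(z_*\sqrt T))=o(1)$.

Suppose that $z_*/2\le|z^t|\le1/2$. Then $z^{t+1}=z^t(1+\eta Y_t)/Z_t$, so the sign is unchanged and
\[
\log|z^{t+1}|-\log|z^t|=\eta Y_t+O\bigl(\eta^2L^2(z_*^{-2}+s)\bigr).
\]
These error terms sum to $O(L^8(z_*^{-2}+s)/T)=o(1)$.
By Lemma~\ref{lem:deviation}, \eqref{eq:signs} and \eqref{eq:bias},
\[
\E[Y_t\mid\cF_t]\ge\frac3{8L}-\frac{2L\cE}{z_*}\ge\frac1{4L}.
\]
Therefore $|z^t|\ge z_*\exp(\eta(t-t_1)/(4L)-o(1))$ up to and including the first exit from $[z_*/2,1/2]$.
The exit cannot be downward.
It occurs within $T/4$ steps, because $z_*\exp(L^2/16-o(1))>1$.
\end{proof}

\subsection{Strong alignment}

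\begin{lem}\label{lem:strong}
W.h.p., if $|z^{t_2}|\ge1/2$ for some $t_2\le T/2$, then \eqref{eq:main} holds and $z^t$ has constant sign on $[t_2,T]$.
\end{lem}

\begin{proof}
Let $\Pi=I-\theta\theta^\top$, $X=\|\Pi w\|^2=\err(w)$ and $h=L^{11}s/T+L^5\cE^2\le2L^{-11}$.
Since $w^\top f_0=0$, we have $(\Pi w)^\top f_0=-\lambda z^2$.
By Lemma~\ref{lem:deviation}, \eqref{eq:signs} and \eqref{eq:drift}, along the trajectory
\[
\nabla\Psi_{\Pi,h}^\top f\le-\frac{z^2X}{L(X+h)}+L^{-3/2}.
\]
This is always at most $L^{-3/2}$, and it is at most $-1/(20L)$ when $h\le X\le8/9$.

Take $t\ge t_2$ such that $X\le8/9$ on $[t_2,t)$.
If $X\ge h$ on this whole interval, apply Lemma~\ref{lem:path} from time $t_2$.
Otherwise apply it from the last time before $t$ at which $X<h$; the first step then contributes drift at most $\eta L^{-3/2}=o(1)$.
In both cases
\[
X^t+h\le(1+o(1))\max\Bigl\{2h,\ \bigl(\tfrac34+h\bigr)\exp\Bigl(-\frac{\eta(t-t_2)}{20L}\Bigr)\Bigr\}.
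\]
By induction $X^t\le8/9$ for all $t\in[t_2,T]$.
For $t\ge3T/4$ the exponential is at most $\exp(-L^2/80)\le h$, so $X^t\le2h$.
Finally $|z^t|\ge1/3$ on $[t_2,T]$, and each step has length $O(\eta L\sqrt s)=o(1)$.
So the sign cannot change.
\end{proof}

\section{Full proof of Theorem~\ref{thm:refine}: residual refinement}

\begin{thmB}[Nearly linear sample complexity; formal]
Assume the hypotheses of part (i) of the formal Theorem~\ref{thm:sgd}, and let $\eps\ge L^8\delta^2$.
Algorithm~\ref{alg:refine} uses at most $2T$ samples.
The output $\hat w=\hat z\theta+\hat u+\hat v$ of each admissible neuron satisfies:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item w.h.p., $\|\hat u\|^2\le\eps\hat z^2$, and $\hat z$ has the sign of $z^T$;
\item $\E\|\hat v\|^2=O(L^4\nu^2+L^6\nu s/T)+d^{-\omega(1)}$.
\end{enumerate}
Suppose in addition that $\eps\ge L^{10}\nu^2$ and $T\ge L^{12}\nu s/\eps$.
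Then, with probability $1-O(L^{-3})$, all but an $L^{-3}$ fraction of the admissible neurons have $\err(\hat w)\le2\eps$.
If $\eps\ge\cE$, all conditions on $\eps$ and $T$ hold with $T=4L^{22}s$.
\end{thmB}

Thus off-task inputs do not limit the accuracy of the direction within $V$.

Let $w_j=z_j\theta+u_j+v_j$ be the weight before round $j$, so that $w_0=w^T$.
Since $\sigma^*$ is even, we may replace $\theta$ by $-\theta$ and assume $z_0\ge0$.
We will use
\begin{equation}\label{eq:xi}
\sum_{j\ge0}\xi_j=1/L,\qquad \xi_j\ge L^4\delta\ \text{ for }j<J,\qquad J=O(L^4\log d).
\end{equation}
The last bound shows that the refinement uses $J(m+(q+1)L)\le T$ samples.
Call $w_j$ \emph{good} if $z_j>0$, $\|u_j\|\le\xi_jz_j$ and $\|v_j\|\le2L^{-5}$.
A good weight has $z_j\ge1/2$.

\subsection{The baseline}

\begin{lem}\label{lem:baseline}
Condition on a good $w=w_j$ with $j<J$. W.h.p.\ the function
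$\varrho(x)=\phi(\theta^\top x)-\cT(\hat Q(w^\top x))$ satisfies $\|\varrho\|_p\le L\xi_j/3$ under $\mu_\kappa$.
\end{lem}

\begin{proof}
Let $Q_*(t)=\sigma^*(t/z_j)$.
For $x\in V$ we have $Q_*(w^\top x)=\sigma^*(\theta^\top x+u_j^\top x/z_j)$.
Under $\mu_\kappa$, the difference $\sigma^*(\theta^\top x)-Q_*(w^\top x)$ therefore has $L^1$ norm $O(\xi_j)$ and $L^p$ norm $O(p^{q/2}\xi_j)$.
As $\delta\le\xi_j$, we also get $\E_{\mu_\kappa}|r^w(x)-Q_*(w^\top x)|=O(\xi_j)$.

For a large constant $C'$, each group has the following three properties with probability at least $3/4$.
All its inputs come from $\mu_\kappa$.
The nodes $w^\top x$, which are then independent Gaussians of variance in $[1/2,1]$, lie in $[-C',C']$ and are $1/C'$-separated.
Finally, by Markov's inequality, $|r^w(x)-Q_*(w^\top x)|\le C'\xi_j$ at each input.
For such a group, Lagrange's formula shows that every coefficient of the interpolant is within $O(\xi_j)$ of that of $Q_*$.

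By Hoeffding's inequality, more than half of the groups have these properties, except with probability $\exp(-L/8)$.
The median $\hat Q$ then obeys the same coefficient bound.
Since $\cT$ is $1$-Lipschitz, $\|\varrho\|_p=O(p^{q/2}\xi_j)\le L\xi_j/3$.
\end{proof}

\subsection{Contraction within the subspace}

\begin{lem}\label{lem:round}
Condition on a good $w_j$ with $j<J$. W.h.p., $z_{j+1}>0$ and
\[
\|u_{j+1}\|\le\xi_{j+1}z_{j+1},\qquad \|\hat g_j\|\le2L^2\xi_j,\qquad \|\Sigma^\perp\hat g_j\|=O(L^{-3}\xi_j).
\]
\end{lem}

\begin{proof}
Drop the index $j$, and condition also on a baseline satisfying Lemma~\ref{lem:baseline}.
Let $\ell(x)$ be the clipped residual in Algorithm~\ref{alg:refine}, and put
\[
H=\E_{\mu_\kappa}[\varrho(x)\sigma'(w^\top x)x]\in V.
\]
By \eqref{eq:mom}, $\|H\|\le L^2\xi$.
Clipping is $1$-Lipschitz and $\mu_\kappa(|\varrho|>L\xi)\le3^{-p}$, so
$\E_{\mu_\kappa}|\ell-\varrho|\le\delta+2\cdot3^{-p}\le2\delta$.
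Lemma~\ref{lem:holder}, the bound $|\ell|\le L\xi$ and \eqref{eq:xi} now give
\[
\|\E\hat g-H\|\le3L\delta+2\nu L^2\xi=O(L^{-3}\xi).
\]
Each summand in $\hat g$ has $L^p$ norm at most $L^2\xi\sqrt s$.
By Lemma~\ref{lem:conc}, w.h.p.
\begin{equation}\label{eq:batch}
\|\hat g-\E\hat g\|\le L^3\xi\sqrt{s/m}\le L^{-5}\xi.
\end{equation}
Hence $\|\hat g-H\|=O(L^{-3}\xi)$, which proves the last two claims.

Under $\mu_\kappa$, the vector $\E[x\mid w^\top x]$ is parallel to $\Sigma w$.
The baseline is a function of $w^\top x$, so it contributes only a multiple of $\Sigma w$ to $H$.
By \eqref{eq:euclid}, $H=az\theta+b'\Sigma w$ for some scalar $b'$, and $|b'|=O(L)$ because $\|H\|\le1$ and $|a|\le L$.
The unnormalized update $\tilde w=w+L^{-2}P_w^\perp\hat g$ thus satisfies
\[
\Sigma\tilde w=\zeta\,\Sigma w+L^{-2}az\theta+O(L^{-5}\xi),\qquad
\zeta=1+L^{-2}(b'-w^\top\hat g)=1+O(1/L),
\]
where the error is measured in norm.
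The ratio $\|u\|/z$ is unchanged by normalization.
Using $a\ge1/(2L)$ and $z\ge1/2$, we get $z_{j+1}>0$ and
\[
\frac{\|u_{j+1}\|}{z_{j+1}}\le\frac{\zeta\xi z+O(L^{-5}\xi)}{(\zeta+L^{-3}/2)z-O(L^{-5}\xi)}
\le\xi\bigl(1-\tfrac14L^{-3}+O(L^{-5})\bigr)\le\xi_{j+1}.\qedhere
\]
\end{proof}

\subsection{The component outside the subspace}

The refinement need not contract $v$.
We show that the first stage has already made it small, because only off-task inputs can add to it.

\begin{lem}\label{lem:outside}
After Algorithm~\ref{alg:sgd}, $\E D^T=O(L^4\nu^2+L^6\nu s/T)+d^{-\omega(1)}$.
\end{lem}

\begin{proof}
We have $\Sigma^\perp g=y\sigma'(w^\top x)(\Sigma^\perp x-(w^\top x)v)$, and $\Sigma^\perp x=0$ under $\mu_\kappa$.
By \eqref{eq:mom}, $\E_\mu\|\Sigma^\perp g\|^2\le2L^2(\nu s+D)$.
Suppose that $\err(w^t)\le4L^{-11}$, so that $c\ge1/(2L)$ by \eqref{eq:signs}.
Since $Z_t\ge1$, \eqref{eq:field} and \eqref{eq:bias} give, with $D=D^t$,
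\begin{align*}
\E[D^{t+1}\mid\cF_t]
&\le D+2\eta\bigl(-cD+L\nu\sqrt D+L\delta D\bigr)+2\eta^2L^2(\nu s+D)\\
&\le\Bigl(1-\frac\eta{2L}\Bigr)D+4\eta L^3\nu^2+2\eta^2L^2\nu s.
\end{align*}
The second line uses $2L\nu\sqrt D\le D/(4L)+4L^3\nu^2$.
For $t\ge3T/4$, the condition on $\err(w^t)$ fails with probability $d^{-\omega(1)}$ by \eqref{eq:main}, and $D^{t+1}\le1$ always.
Taking expectations and iterating over the last $T/4$ steps gives
\[
\E D^T\le\exp(-L^2/8)+8L^4\nu^2+4L^3\eta\nu s+d^{-\omega(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
By \eqref{eq:main}, w.h.p.\ $\err(w_0)\le4L^{-11}$.
Then $w_0$ is good and $\|v_0\|\le2L^{-11/2}$.
Suppose that $w_0,\dots,w_j$ are good and that the conclusions of Lemma~\ref{lem:round} hold in these rounds.
The update gives
$\|v_{i+1}\|\le(1+2\xi_i)\|v_i\|+L^{-2}\|\Sigma^\perp\hat g_i\|$ for $i\le j$.
By \eqref{eq:xi},
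\begin{equation}\label{eq:vsum}
\|v_{j+1}\|\le2\|v_0\|+2L^{-2}\sum_{i\le j}\|\Sigma^\perp\hat g_i\|.
\end{equation}
The right side is at most $4L^{-11/2}+O(L^{-6})\le2L^{-5}$, so $w_{j+1}$ is good.
By induction and a union bound, $w_J$ is good w.h.p. This proves (i).

For (ii), only off-task inputs contribute to $\Sigma^\perp\hat g_j$.
Whatever the current weight and baseline, splitting into squared mean and variance and using \eqref{eq:mom} gives
\[
\E\|\Sigma^\perp\hat g_j\|^2\le L^4\xi_j^2(\nu^2+\nu s/m).
\]
Since \eqref{eq:vsum} holds w.h.p., Minkowski's inequality and \eqref{eq:xi} yield
\[
\E\|\hat v\|^2\le8\,\E D^T+8L^{-2}(\nu^2+\nu s/m)+d^{-\omega(1)}.
\]
Now (ii) follows from Lemma~\ref{lem:outside} and $m\ge T/L^6$.

Under the additional conditions, (ii) reads $\E\|\hat v\|^2=O(L^{-6}\eps)$.
As $\err(\hat w)=\|\hat u\|^2+\|\hat v\|^2$, each admissible neuron has $\err(\hat w)>2\eps$ with probability $O(L^{-6})$.
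Markov's inequality for the fraction of such neurons gives the claim.
The last sentence of the theorem follows from $\cE\le L^{-10}$.
\end{proof}

\section{Full proof of Proposition~\ref{prop:preserve}: preservation of other tasks}

Condition on $w^0$, write $\chi=\chi_k$, and put $h=\|\Sigma w^0\|^2+\cE^2+\chi^2L^{11}s/T\le2$.
The vector in \eqref{eq:euclid} lies in $V$ and has norm at most $2L\|\Sigma w\|$.
So the right side of \eqref{eq:drift} for $\Psi_{\Sigma,h}$ is at most $5L$.
Since $5L\chi\eta T=o(1)$, Lemma~\ref{lem:path} gives $\|\Sigma w^t\|^2\le2h$ for all $t\le T$, w.h.p.
Along the trajectory we then have
\[
|\theta_k^\top f(w)|\le\|\Sigma P_w^\perp\theta_k\|\cdot2L\|\Sigma w\|+L\cE=O(L)\bigl(\|\Sigma\theta_k\|^2+h+\cE\bigr),
\]
because $\|\Sigma P_w^\perp\theta_k\|\le\|\Sigma\theta_k\|+\|\Sigma w\|$.
Lemma~\ref{lem:path} with $\Psi(w)=\theta_k^\top w$ gives
\[
|\theta_k^\top(w^T-w^0)|=O\Bigl(\chi L^4\bigl(\|\Sigma\theta_k\|^2+h+\cE\bigr)+\chi L^5T^{-1/2}+\chi^2L^8s/T\Bigr),
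\]
which is the first claim.

In the refinement, clipping and \eqref{eq:mom} give $\|\E\hat g_j\|\le L^2\xi_j$ for any weight and baseline, and \eqref{eq:batch} holds w.h.p.\ for the same reason.
Round $j$ therefore moves the neuron by at most $\chi L^{-2}\|\hat g_j\|\le2\chi\xi_j$.
Summing with \eqref{eq:xi} proves the second claim. \qed

\section{Full proof of Theorem~\ref{thm:lower}: lower bounds}

\emph{Proof of (i).}
The inputs almost surely span a $T$-dimensional subspace $W\subset V$.
Reveal to the learner the projection $\theta_W$ of $\theta$ onto $W$, which determines all labels.
Given this information, $\theta-\theta_W$ is uniform on a sphere of radius at most one in $V\cap W^\perp$.
The conditional expectation of $\theta\theta^\top$ thus has operator norm at most $\|\theta_W\|^2+1/(s-T)\cdot(1-\|\theta_W\|^2)$.
Since $\E\|\theta_W\|^2=T/s$, we obtain $\E(\theta^\top\hat w)^2\le(T+1)/s$.

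\emph{Proof of (ii).}
As $\sigma^*$ is a fixed polynomial, there is a constant $C'\ge1$ such that
$\E_{\mu_\kappa}|\sigma^*(\theta^\top x)-\sigma^*(\theta'^\top x)|\le C'\|\theta-\theta'\|$ for all unit $\theta,\theta'\in V$.
Choose two such vectors at angle $\omega=\delta/C'$.
The teacher $r^w(x)=\sigma^*(\theta^\top x)$ satisfies Assumption~\ref{asm:weak} for both, so the output has the same law in the two instances.
Every line makes an angle of at least $\omega/2$ with one of the lines $\R\theta$ and $\R\theta'$.
In one of the instances, therefore, $\err(\hat w)\ge\sin^2(\omega/2)$ with probability at least $1/2$.

\emph{Proof of (iii).}
Here $R=0$ and the iterates stay in $V$.
Condition on $w=w^t$, and write $\eta=\eta_t$, $\Pi=I-\theta\theta^\top$, $X=\err(w)$ and $B=\|\Pi(w+\eta g)\|^2$.
Then $X^{t+1}\ge B-\eta^2B\|g\|^2$ and $B\le2X+2\eta^2\|g\|^2$.
By \eqref{eq:field}, Lemma~\ref{lem:moments} and $\eta\le1/s$,
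\[
\E B\ge X-2L\eta X+\eta^2\E\|\Pi g\|^2,\qquad
\eta^2\E[B\|g\|^2]\le2L^2\eta X+2L^4\eta^2.
\]
Let $\psi=\phi(\theta^\top x)\sigma'(w^\top x)$.
The component of $x$ orthogonal to $\theta$ and $w$ is independent of $\psi$, so $\E\|\Pi g\|^2\ge(s-2)\E\psi^2$.
By \eqref{eq:euclid} and \eqref{eq:signs}, $\E[\psi\,w^\top x]=c\ge1/(3L)$ when $X\le1/2$.
In that case $\E\psi^2\ge1/(9L^2)$ by the Cauchy--Schwarz inequality.
With $\bar X_t=\E X^t$, we conclude that
\[
\bar X_{t+1}\ge\bar X_t-4L^2\eta\bar X_t+\eta^2\Bigl(\frac{s-2}{9L^2}\Prob\bigl(X^t\le\tfrac12\bigr)-2L^4\Bigr).
\]
If $\bar X_t\le1/4$, the probability is at least $1/2$, so the bracket is at least $s/(20L^2)$.
Minimizing over $\eta$ gives
\[
\bar X_{t+1}\ge\bar X_t-80L^6\bar X_t^2/s.
\]
If $\bar X_t>1/4$, the same inequality follows from $\eta\le1/s$ after dropping the positive term.
Since $80L^6/s\le1/2$, we get $1/\bar X_{t+1}\le1/\bar X_t+160L^6/s$.
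Finally $\bar X_0=1-1/s\ge1/2$. \qed

\section{Technical lemmas}

\begin{lem}[Concentration]\label{lem:conc}
Let $Y_0,\dots,Y_{n-1}$ be random vectors, with $n\le d^{O(1)}$.
Suppose that, for some filtration, $Y_t$ is $\cF_{t+1}$-measurable and $\E[\|Y_t\|^p\mid\cF_t]\le M^p$.
Then w.h.p.\ $\|Y_t\|\le3M$ for all $t$, and
\[
\Bigl\|\sum_{t=t_1}^{t_2-1}\bigl(Y_t-\E[Y_t\mid\cF_t]\bigr)\Bigr\|\le LM\sqrt n\qquad\text{for all }t_1\le t_2\le n.
\]
\end{lem}

\begin{proof}
For martingale differences $W_t$ with values in a Hilbert space and $p\ge2$, the inequality of \citet{burkholder1988} states that
$\|\sum_tW_t\|_p\le(p-1)\|(\sum_t\|W_t\|^2)^{1/2}\|_p$.
By the triangle inequality in $L^{p/2}$, each of our sums has $L^p$ norm at most $2pM\sqrt n$.
A variable exceeds three times its $L^p$ norm with probability at most $3^{-p}=d^{-\omega(1)}$.
Use $L\ge6p$ and a union bound.
\end{proof}

\begin{lem}\label{lem:holder}
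If $|U|\le4$ and $\E|U|\le2\delta$ with $\delta\ge d^{-O(1)}$, then $\E|UY|\le3\delta\|Y\|_p$.
\end{lem}

\begin{proof}
We have $\|U\|_{p/(p-1)}\le4^{1/p}(2\delta)^{1-1/p}\le(2+o(1))\delta$. Apply H\"older's inequality.
\end{proof}

\begin{lem}[Restriction to the subspace; after \citealp{awano2026}]\label{lem:restrict}
Let $r^w(x)=\sum_n\gamma_nQ_n(w_n^\top x)$, where $\sum_n|\gamma_n|=\tilde O(1)$ and the $Q_n$ have degree at most $q$ and coefficients $\tilde O(1)$.
Suppose that the unit vectors $w_n$ satisfy $\theta^\top w_n\ge1-\tilde\eps_w$, and that $\E_{\cN(0,I_d)}|r^w(x)-\sigma^*(\theta^\top x)|\le\eps_w$.
Then $\E_{\mu_\kappa}|r^w(x)-\sigma^*(\theta^\top x)|\le\eps_w+\tilde O(\tilde\eps_w)$.
\end{lem}

\begin{proof}
Let $x\sim\mu_\kappa$ and $x'\sim\cN(0,\Sigma^\perp)$ be independent.
By Jensen's inequality, $\E_{x'}r^w(x+x')$ is within $\eps_w$ of $\sigma^*(\theta^\top x)$ in $L^1$.
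Each $w_n^\top x'$ is a centered Gaussian of variance at most $2\tilde\eps_w\wedge1$.
In the Taylor expansion of $Q_n$ around $w_n^\top x$, the linear term has mean zero.
So $\E_{x'}r^w(x+x')$ is within $\tilde O(\tilde\eps_w)$ of $r^w(x)$ in $L^1$.
\end{proof}

\begin{lem}[Centering]\label{lem:center}
Let $\cE\le L^{-10}$, let $\bar y$ be the average of $L^{12}$ preliminary labels, and replace $\cT$ by $(\cT-\bar y)/2$.
The new transformation is $1$-Lipschitz with values in $[-1,1]$, and each $\bar\alpha_i$ with $i\ge1$ is halved.
W.h.p., every target neuron satisfies (A2).
\end{lem}

\begin{proof}
Only the last claim needs proof.
The mean of a label is within $\delta+2\nu$ of the original $\bar\alpha_0$.
By Hoeffding's inequality, $\bar y$ is within $L^{-11/2}$ of this mean, except with probability $2\exp(-L/2)$.
The new $\bar\alpha_0$ is therefore $O(L^{-11/2})$.
Since $|\beta_2|\le L$, we get $|c_0|=\sqrt2|\bar\alpha_0\beta_2|\le L^{-4}$.
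\end{proof}

\end{document}
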